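\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{prop}{Proposition}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{defin}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]

\title{Convexity and Telescoping Bias in Variance-Reduced Stochastic Gradient Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the two convergence theorems of Morin and Giselsson for SVAG, a family of variance-reduced methods that contains SAG and SAGA.
Their parameter ranges, almost sure convergence and rate constants are all retained.
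The bias of the method enters the analysis through a single inner product.
For gradients and innovation weights $\theta\in[1,n]$, convexity alone bounds this inner product by a telescoping difference along every sample path.
This replaces the matrix inequalities of the original proof.
It also gives a stronger result: every step-size below $\frac{1}{2L}$ is admissible on the whole range from SAG to SAGA, whereas the original condition is of order $\frac{1}{nL}$ in the middle of that range.
\end{abstract}

\section{Introduction}
SAG \cite{leroux,schmidt} and SAGA \cite{saga} minimize an average $F=\frac1n\sum_{i=1}^n f_i$ of convex $L$-smooth functions by evaluating one gradient $\nabla f_i$ per iteration and keeping the latest value of each in a table.
They differ only in the weight given to the new evaluation.
The weight of SAGA makes its search direction unbiased, and its analysis is short.
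The direction of SAG is biased, and its analysis in \cite{schmidt} needed computer assistance.
Morin and Giselsson \cite{mg} made the weight a parameter and proved convergence for the resulting family.
The purpose of this paper is to obtain their results by adding one convexity inequality to the usual argument for SAGA.

\subsection{Problem and Algorithm}
As in \cite{mg}, the problem is to find $x\in\R^N$ with
\begin{equation}\label{eq:prob}
0=Rx:=\tfrac1n\sum_{i=1}^n R_ix,
\end{equation}
where each $R_i:\R^N\to\R^N$ is $\frac1L$-cocoercive.
Minimization of $F$ is the case $R_i=\nabla f_i$.
Algorithm~\ref{alg} is the Stochastic Variance Adjusted Gradient method (SVAG) of \cite{mg}.
The innovation weight $\theta=1$ gives SAG and $\theta=n$ gives SAGA.

\begin{algorithm}[h]
\caption{SVAG \cite{mg}}\label{alg}
\begin{algorithmic}
\STATE \textbf{input} $x^0,y_1^0,\dots,y_n^0\in\R^N$, $\lambda>0$, $\theta\in\R$
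\FOR{$k=0,1,\dots$}
\STATE Draw $i^k\in\{1,\dots,n\}$ uniformly and independently of the past
\STATE $d^k=R_{i^k}x^k-y_{i^k}^k$ and $\bar y^k=\frac1n\sum_{j=1}^n y_j^k$
\STATE $x^{k+1}=x^k-\lambda\big(\frac\theta n d^k+\bar y^k\big)$
\STATE $y_{i^k}^{k+1}=R_{i^k}x^k$, and $y_j^{k+1}=y_j^k$ for $j\ne i^k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Contribution}
We prove Theorems 3.1 and 3.2 of \cite{mg} in full, under the same numbers.
The proof follows two points on the line through $x^k$ in the direction $\bar y^k$.
The point $w^k=x^k-\lambda(n-\theta)\bar y^k$ moves along the unbiased SAGA direction.
The standard SAGA estimate therefore applies to it, up to a multiple of $\ip{Rx^k}{\bar y^k}$.
The point $q^k=x^k+\lambda\theta\bar y^k$ moves by exactly $-\lambda\bar y^k$, whichever index is drawn.
For $\theta\ge1$ this step goes straight towards $x^k$ and does not pass it, so convexity gives
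\[
\lambda\ip{\nabla F(x^k)}{\bar y^k}\le F(q^k)-F(q^{k+1}).
\]
The bias thus telescopes.

In \cite{mg}, the objective is instead evaluated at $x^k+\lambda\bar y^k$, whose update depends on $i^k$ unless $\theta=1$.
That update is estimated in expectation using smoothness, and the resulting error terms are absorbed by an eigenvalue bound for a $2n\times2n$ matrix.
With $q^k$, those error terms never arise.
Nor does the step-size restriction they cause, and we obtain convergence for all $\lambda<\frac1{2L}$ and $\theta\in[1,n]$ (Theorem~\ref{thm:new}).

Two short additions give the exact statement of \cite[Theorem 3.2]{mg}.
For $\theta<1$, we telescope with the previous iterate in place of $q^k$.
For $1<\theta<n$ and $\bar y^0\neq0$, we compare two initial function values to recover the constant of \cite{mg}.

\subsection{Related Work}
The closest work is \cite{mg}, and we know of no other proof of its two theorems.
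The sequence $w^k$ is implicit there: completing the square in their quadratic Lyapunov function gives $\norm{w^k-x^\star}^2+\frac\lambda L\sum_i\norm{y_i^k-R_ix^\star}^2$.
Our treatment of the operator case is essentially theirs, with the standard variance and table estimates for SAGA \cite{saga,hofmann} in place of the matrix computation.
The new step is the use of $q^k$ in the gradient case.
For $\theta=1$ this point is the one used in \cite{mg}, and shifting the argument of $F$ along $\bar y^k$ goes back to \cite{schmidt}.

Driggs, Liang and Sch\"onlieb \cite{driggs} analyze biased SAGA within a general framework that allows a proximal term, with step-sizes of order $\frac1{nL}$.
Zhu, Heath and Mitra \cite{zhu} give a short common analysis of SAG and SAGA by bounding the delays.
They obtain high-probability bounds for strongly convex and for non-convex objectives, with step-sizes of order $\frac1{nL}$ up to a logarithm.
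Neither analysis yields the theorems considered here.

The ideas we use have counterparts for momentum methods.
Ghadimi, Feyzmahdavian and Johansson \cite{ghadimi} analyze the heavy-ball method by shifting the iterate and telescoping a cross term by convexity, and our case $\theta<1$ follows them closely.
Moreover, $x^k=\frac\theta n w^k+(1-\frac\theta n)q^k$ and $q^{k+1}=(1-\frac1n)q^k+\frac1n w^k$.
Gradients are thus evaluated between a base sequence and its running average, as in schedule-free and primal averaging methods \cite{road,gpa}.
The final step of our almost sure convergence proof is the standard stochastic quasi-Fej\'er argument \cite{cp}, which we write out.

\section{Preliminaries and Notation}
We write $\N=\{0,1,\dots\}$, and $X^\star$ for the solution set of \eqref{eq:prob}.
An operator $R_i$ is $\frac1L$-cocoercive if
\[
\norm{R_ix-R_iy}^2\le L\ip{R_ix-R_iy}{x-y}\qquad\text{for all }x,y\in\R^N.
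\]
Such operators are continuous, so $X^\star$ is closed.
Averaging over $i$ gives
\begin{equation}\label{eq:coco}
\tfrac1n\sum_{i=1}^n\norm{R_ix-R_ix^\star}^2\le L\ip{Rx}{x-x^\star}\qquad(x\in\R^N,\ x^\star\in X^\star).
\end{equation}
Taking $x\in X^\star$ shows that $R_ix^\star$ is the same for all solutions $x^\star$.

A convex function $f$ is $L$-smooth if $\nabla f$ is $L$-Lipschitz.
Its gradient is then $\frac1L$-cocoercive \cite[Corollary 18.17]{bc}, and
\begin{equation}\label{eq:descent}
f(p+e)\le f(p)+\ip{\nabla f(p)}{e}+\tfrac L2\norm e^2\qquad\text{for all }p,e\in\R^N.
\end{equation}

Conditional expectation given $i^0,\dots,i^{k-1}$ is denoted by $\E_k$.
Each iterate takes finitely many values, so all expectations below are finite.
We use the following special case of the Robbins--Siegmund theorem \cite[Theorem 1]{rs}.
\begin{prop}\label{prop:rs}
Let $Z_k$ and $\xi_k$ be non-negative functions of $i^0,\dots,i^{k-1}$.
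If $\E_kZ_{k+1}\le Z_k+\xi_k$ for all $k$ and $\sum_k\xi_k<\infty$ almost surely, then $Z_k$ almost surely has a finite limit.
\end{prop}

\section{Convergence}
The operator case and the gradient case correspond to the following assumptions.
\begin{ass}\label{ass:op}
Every $R_i$ is $\frac1L$-cocoercive, and $X^\star\ne\emptyset$.
\end{ass}
\begin{ass}\label{ass:grad}
Assumption~\ref{ass:op} holds with $R_i=\nabla f_i$, where every $f_i$ is convex and $L$-smooth.
We write $F=\frac1n\sum_i f_i$ and $F^\star=\min F$.
\end{ass}
All the theorems have a conclusion of the same form, which we state once.
\begin{defin}\label{def:conv}
SVAG \emph{converges with constants $(c,C)$} if, almost surely, $x^k$ converges to a (random) point $x^\star\in X^\star$ and $y_i^k\to R_ix^\star$ for all $i$, and if for all $i$ and all $t\in\N$,
\begin{align*}
\min_{0\le k\le t}\E\norm{R_ix^k-R_ix^\star}^2&\le\frac{n}{\lambda(L^{-1}-\lambda c)}\,\frac{C}{t+1},\\
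\min_{0\le k\le t}\E\norm{y_i^k-R_ix^\star}^2&\le\frac{n}{\lambda(L^{-1}-\lambda c)}\,\frac{C}{t+1}.
\end{align*}
Under Assumption~\ref{ass:grad} we also require
\[
\min_{0\le k\le t}\E[F(x^k)-F^\star]\le\frac{1}{\lambda(1-\lambda Lc)}\,\frac{C}{t+1}.
\]
\end{defin}

\subsection{Reformulation}
Put
\[
m=n-\theta,\qquad w^k=x^k-\lambda m\bar y^k,\qquad q^k=x^k+\lambda\theta\bar y^k.
\]
Since $\bar y^{k+1}=\bar y^k+\frac1n d^k$, Algorithm~\ref{alg} gives
\begin{equation}\label{eq:wq}
w^{k+1}=w^k-\lambda(d^k+\bar y^k),\qquad q^{k+1}=q^k-\lambda\bar y^k.
\end{equation}
From now on, let $x^\star$ be a point of $X^\star$ nearest to $w^0$, and define
\begin{align*}
U_k&=\tfrac1n\sum_{i=1}^n\norm{R_ix^k-R_ix^\star}^2,& G_k&=\ip{Rx^k}{x^k-x^\star},\\
V_k&=\tfrac1n\sum_{i=1}^n\norm{y_i^k-R_ix^\star}^2,& B_k&=\ip{Rx^k}{\bar y^k}.
\end{align*}
By $Rx^\star=0$, Jensen's inequality and \eqref{eq:coco},
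\begin{equation}\label{eq:basic}
\norm{Rx^k}^2\le U_k\le LG_k,\qquad\norm{\bar y^k}^2\le V_k,\qquad 2|B_k|\le U_k+V_k.
\end{equation}
For an arbitrary horizon $t\in\N$, we write $U=\sum_{k=0}^t\E U_k$, and likewise $V$, $G$ and $B$.
Finally, let
\[
D=\norm{w^0-x^\star}^2,\qquad Y=nV_0,\qquad T=Y+2LG,\qquad C_R=D+\tfrac\lambda LY,
\]
and in the gradient case let $\Delta(s)=F(x^0+\lambda s\bar y^0)-F^\star$.

The first lemma is the SAGA estimate, applied to $w^k$.
The second bounds the bias term $B$.
The third shows that a bound on $G$ is all that is needed.

\begin{lem}\label{lem:saga}
Under Assumption~\ref{ass:op}, we have $U\le LG$, $V\le Y+LG$ and $2|B|\le U+V\le T$.
Moreover, if $c,A\in\R$ satisfy
\begin{equation}\label{eq:hyp}
2\lambda^2mB\le(c-2)\lambda^2T+A,
\end{equation}
then
\begin{equation}\label{eq:gap}
2\lambda(1-\lambda Lc)G\le D+c\lambda^2Y+A.
\end{equation}
\end{lem}

\begin{lem}\label{lem:bias}
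Under Assumption~\ref{ass:grad},
\[
\lambda B\le\Delta(\theta)\quad\text{if }\theta\ge1,
\qquad\qquad
\lambda B\le\Delta(1)+\lambda\tfrac{1-\theta}{n}T\quad\text{if }\theta<1.
\]
\end{lem}

\begin{lem}\label{lem:finish}
Let Assumption~\ref{ass:op} hold, let $\lambda Lc<1$, and suppose that for every horizon $t$,
\begin{equation}\label{eq:goal}
\lambda(1-\lambda Lc)G\le D+c\lambda^2Y+A.
\end{equation}
Then SVAG converges with constants $(c,C_R+A)$.
In particular, since $G\ge0$, it suffices that \eqref{eq:hyp} holds for every $t$.
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:saga}]
One table entry is replaced per iteration, so $n\E_kV_{k+1}=nV_k+U_k-V_k$.
Taking expectations and summing gives $V\le Y+U$.
Together with \eqref{eq:basic}, this proves the first claims.

The direction
\[
d^k+\bar y^k=(R_{i^k}x^k-R_{i^k}x^\star)-(y_{i^k}^k-R_{i^k}x^\star-\bar y^k)
\]
has conditional mean $Rx^k$.
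The two brackets have conditional second moments $U_k$ and $V_k-\norm{\bar y^k}^2$, so $\E_k\norm{d^k+\bar y^k}^2\le2(U_k+V_k)$.
By \eqref{eq:wq} and the definition of $w^k$, every $z\in\R^N$ therefore satisfies
\begin{equation}\label{eq:step}
\E_k\norm{w^{k+1}-z}^2\le\norm{w^k-z}^2-2\lambda\ip{Rx^k}{x^k-z}+2\lambda^2(U_k+V_k+mB_k).
\end{equation}
Set $z=x^\star$, take expectations, sum, and use \eqref{eq:hyp}:
\[
2\lambda G\le D+2\lambda^2T+2\lambda^2mB\le D+c\lambda^2T+A.
\]
Substituting $T=Y+2LG$ gives \eqref{eq:gap}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bias}]
Let $\theta\ge1$.
The function $\varphi(s)=F(x^k+\lambda s\bar y^k)$ is convex, so by \eqref{eq:wq},
\[
\lambda B_k=\varphi'(0)\le\varphi'(\theta-1)\le\varphi(\theta)-\varphi(\theta-1)=F(q^k)-F(q^{k+1}).
\]
The sum over $k\le t$ is at most $F(q^0)-F^\star=\Delta(\theta)$.

Let $\theta<1$, and set $x^{-1}=x^0+\lambda\bar y^0$ and $d^{-1}=0$.
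Then $\lambda\bar y^k=x^{k-1}-x^k+\lambda\frac{1-\theta}nd^{k-1}$ for all $k\in\N$.
Convexity and Young's inequality give
\[
\lambda B_k\le F(x^{k-1})-F(x^k)+\lambda\tfrac{1-\theta}n\big(\norm{Rx^k}^2+\tfrac14\norm{d^{k-1}}^2\big).
\]
The differences sum to at most $\Delta(1)$.
Since $\E_k\norm{d^k}^2\le2(U_k+V_k)$, the expectations of the last bracket sum to at most $U+\frac12(U+V)\le LG+\frac12T\le T$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:finish}]
Adding $(\frac\lambda L-c\lambda^2)Y$ to both sides of \eqref{eq:goal} gives
\[
\max\{U,V,LG\}\le Y+LG\le\frac{C_R+A}{\lambda(L^{-1}-\lambda c)}.
\]
The three residuals in Definition~\ref{def:conv} are at most $nU_k$, $nV_k$ and, by convexity, $G_k$.
Bounding each minimum by the average over $k\le t$ proves the rates.

Letting $t\to\infty$ shows that $\sum_k(U_k+V_k)<\infty$ almost surely.
Hence, almost surely, $Rx^k\to0$, $y_i^k\to R_ix^\star$ and $x^k-w^k=\lambda m\bar y^k\to0$.
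For $z\in X^\star$ we have $\ip{Rx^k}{x^k-z}\ge0$ by \eqref{eq:coco}.
By \eqref{eq:step} and \eqref{eq:basic}, Proposition~\ref{prop:rs} then applies with $\xi_k=\lambda^2(2+|m|)(U_k+V_k)$.
Thus $\norm{w^k-z}$ converges almost surely, and so does $\norm{x^k-z}$.
On a single event of probability one, this holds for all $z$ in a countable dense subset of $X^\star$, and hence for all $z\in X^\star$ by the triangle inequality.
So, almost surely, $(x^k)$ is bounded and has a cluster point $\hat x$, which lies in $X^\star$ because $Rx^k\to0$.
The convergent sequence $\norm{x^k-\hat x}$ has a subsequence tending to zero, so $x^k\to\hat x$.
Finally, $R_i\hat x=R_ix^\star$ by \eqref{eq:coco}.
\end{proof}

\subsection{Convergence Theorems}
In terms of the initial data,
\[
C_R=\min_{x\in X^\star}\norm{x^0-x-\lambda(n-\theta)\bar y^0}^2+\tfrac\lambda L\sum_{i=1}^n\norm{y_i^0-R_ix^\star}^2.
\]
Expanding the first square gives the constant $C_R$ as written in \cite{mg}.
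The first two theorems below are those of \cite{mg}, and the third is the improvement.

\begin{thm}[Morin and Giselsson]\label{thm:op}
Let Assumption~\ref{ass:op} hold, let $\theta\in\R$, and put $c=2+|n-\theta|$.
If $0<\lambda<\frac1{Lc}$, then SVAG converges with constants $(c,C_R)$.
\end{thm}

\begin{thm}[Morin and Giselsson]\label{thm:grad}
Let Assumption~\ref{ass:grad} hold, let $\theta\in[0,n]$, and put
\[
a=\tfrac{\theta-1}n,\qquad c=2+(n-\theta)\big(a^2-a+\sqrt2\,|a|\big),\qquad C_F=2\lambda(n-\theta)\big(F(x^0+\lambda\bar y^0)-F^\star\big).
\]
If $0<\lambda<\frac1{Lc}$, then SVAG converges with constants $(c,C_R+C_F)$.
\end{thm}

\begin{thm}\label{thm:new}
Let Assumption~\ref{ass:grad} hold, let $\theta\in[1,n]$, and put
\[
C_F'=2\lambda(n-\theta)\big(F(x^0+\lambda\theta\bar y^0)-F^\star\big).
\]
If $0<\lambda<\frac1{2L}$, then SVAG converges with constants $(2,C_R+C_F')$.
\end{thm}

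For $\theta=n/2$ and large $n$, Theorem~\ref{thm:grad} has $c\approx0.23\,n$, so Theorem~\ref{thm:new} enlarges the step-size range by a factor of order $n$.
Morin and Giselsson suspected that their condition was conservative, having observed convergence at $\lambda=\frac1{2L}$ for intermediate weights.
Theorem~\ref{thm:new} covers every step-size strictly below that value.

\begin{proof}[Proof of Theorem~\ref{thm:op}]
Since $2|B|\le T$, inequality \eqref{eq:hyp} holds with $c=2+|m|$ and $A=0$.
Apply Lemma~\ref{lem:finish}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:new}]
Since $m\ge0$, Lemma~\ref{lem:bias} gives \eqref{eq:hyp} with $c=2$ and $A=2\lambda m\Delta(\theta)=C_F'$.
Apply Lemma~\ref{lem:finish}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:grad}]
If $\theta<1$, then $c-2\ge2m|a|$, so Lemma~\ref{lem:bias} gives \eqref{eq:hyp} with $A=C_F$, and Lemma~\ref{lem:finish} applies.
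If $\theta\ge1$, then $c\ge2$, and Theorem~\ref{thm:new} gives the claim with $C_F'$ in place of $C_F$.
These constants agree when $\bar y^0=0$ or $\theta\in\{1,n\}$.

It remains to exchange $C_F'$ for $C_F$ when $1<\theta<n$.
We use the spare factor $2$ between \eqref{eq:gap} and \eqref{eq:goal}.
Write
\[
b=\sqrt2-1,\qquad c_0=2+ma^2,\qquad c=c_0+bma,\qquad\eta=\lambda Lbma,\qquad r=\tfrac{1-\eta}{1+\eta}.
\]
Here $a,\eta\in(0,1)$, and $r\le b^2/\eta$ because $b^2(1+\eta)-\eta(1-\eta)=(\eta-b)^2$.

Apply \eqref{eq:descent} to $F$ at $p=x^0+\lambda\bar y^0$ with the increments $e=\lambda na\bar y^0$ and $-re$, and add the two inequalities with weights $1-\eta$ and $1+\eta$.
The linear terms cancel and $F(p-re)\ge F^\star$, so
$(1-\eta)\Delta(\theta)\le2\Delta(1)+rL\norm e^2$.
Multiplying by $\lambda m$ and using $\norm e^2\le\lambda^2na^2Y$ gives
\begin{equation}\label{eq:const}
\tfrac{1-\eta}2\,C_F'\le C_F+bna\,\lambda^2Y.
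\end{equation}
Averaging the bounds $B\le T/2$ and $B\le\Delta(\theta)/\lambda$ with weights $a^2$ and $1-a^2$ gives \eqref{eq:hyp}, and hence \eqref{eq:gap}, with $c_0$ in place of $c$ and $A=(1-a^2)C_F'$.
Multiply this instance of \eqref{eq:gap} by $\frac{1-\eta}2$.
By \eqref{eq:const} and $(1-\eta)(1-\lambda Lc_0)\ge1-\lambda Lc$,
\[
\lambda(1-\lambda Lc)G\le D+\big(\tfrac12c_0+b(1-a^2)na\big)\lambda^2Y+C_F.
\]
Since $n(1-a)=m+1$, we have $(1-a^2)na=(m+1)(a+a^2)\le ma+c_0$.
As $b<\frac12$, the coefficient of $\lambda^2Y$ is at most $c_0+bma=c$.
This is \eqref{eq:goal} with $A=C_F$, and Lemma~\ref{lem:finish} completes the proof.
\end{proof}

\section{Conclusion}
The analysis of SVAG differs from that of SAGA by the single term $2\lambda^2(n-\theta)\ip{Rx^k}{\bar y^k}$.
For general cocoercive operators, Young's inequality bounds it at the price of $|n-\theta|$ in the step-size condition.
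For gradients of convex functions and $\theta\in[1,n]$, it telescopes and affects only the initial constant.
This gives both theorems of \cite{mg}, explains the gap between them, and makes the step-size condition independent of the bias between SAG and SAGA.
The argument does not cover the endpoint $\lambda=\frac1{2L}$, and for $\theta>n$ it gives nothing beyond Theorem~\ref{thm:op}.

\end{document}
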